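\documentclass[twoside]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\qed}{\hfill$\blacksquare$}
\newenvironment{proof}{\noindent{\sc Proof.}}{\qed\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\def\ZZ{\mathbb Z}
\def\CC{\mathbb C}
\def\TT{\mathbb T}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\GG{\mathbb G}
\def\m{\mathfrak m}
\def\w{\mathbf w}
\def\x{\mathbf x}

\begin{document}

\title{A Short Proof of Robust Recovery in Exponential Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many tasks in signal processing lead to the following question. From noisy values of
$$
\hat\mu(\ell)=\sum_{k=1}^K A_k\exp(-i\ell\lambda_k),\qquad \ell\in\ZZ,\ |\ell|<n,
$$
can one find $K$ and the frequencies $\lambda_k$? Mhaskar, Kitimoon and Raj proved that, under sub-Gaussian noise, this can be done by thresholding a filtered Fourier sum. We give a short, self-contained proof of their theorem. The noise is controlled at all points at once by applying Cauchy's integral formula to its exponential. The proof needs no Bernstein inequality, no discretization, and no Euler--Maclaurin or Poisson summation. It also replaces the three unspecified, filter dependent constants in the hypothesis by $1$, $1$ and $20$.
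\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
$A_k$, $\lambda_k$, $K$ & amplitudes, frequencies, and their number\\
$\epsilon_\ell$, $V$ & noise and its sub-Gaussian parameter, Section~\ref{sec:prob}\\
$H$, $w_\ell$, $\Phi_n$ & filter, weights and kernel, Eqn.~\eqref{eq:kernel}\\
$L$, $S$ & localization constant and exponent, Eqn.~\eqref{eq:loc}\\
$M$, $\m$, $\eta$ & total amplitude, least amplitude and least gap, Eqn.~\eqref{eq:params}\\
$\sigma_n$, $E_n$ & filtered data and filtered noise, Eqn.~\eqref{eq:sigma}\\
$\GG$, $C$ & level set and cluster width parameter, Eqn.~\eqref{eq:level}
\end{tabular}

\section{Introduction}\label{sec:intro}
Exponential analysis underlies tomography, radar imaging and array processing. In mathematical terms, one observes finitely many noisy samples of
\begin{equation}\label{eq:signal}
f(\x)=\sum_{k=1}^K a_k\exp(-i\langle\x,\w_k\rangle),\qquad \x,\w_k\in\RR^q,
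\end{equation}
and looks for $K$ and the points $\w_k$.

For $q=1$, the standard tools are Prony's method and the subspace methods MUSIC and ESPRIT \cite{ppst}. For $q>1$, one can sample along a few lines \cite{chkl}. Another approach uses localized trigonometric kernels, as in the work of Mhaskar and Prestin \cite{mp}. Following it, Mhaskar, Kitimoon and Raj \cite[Theorem~4.1]{mkr} proved that, with high probability, a level set of the filtered Fourier sum of the data consists of exactly $K$ small clusters, one at each frequency. Their theorem is presented again in \cite{thesis} and applied to chirps in \cite{kmm}.

The heart of the theorem is a uniform bound for the filtered noise, which is a random trigonometric polynomial. In \cite{mkr}, its coefficients are estimated by the Euler--Maclaurin formula, a tail bound is applied at each point of a grid, these bounds are added up, and Bernstein's inequality is used to pass from the grid to the circle. Bernstein's inequality is used a second time to control the peak of the kernel. The decay of the kernel is quoted; in \cite[Section~2.1]{thesis} it is derived by Poisson summation.

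Uniform bounds of this kind go back to Salem and Zygmund \cite{sz}. The classical proof \cite[Chapter~6]{kahane}, also followed in \cite{bm}, has no grid but still rests on Bernstein's inequality. That inequality supplies a random interval on which the polynomial is at least half its maximum, and an exponential of the polynomial is integrated over this interval.

In this paper, we observe that no information about the oscillation of the noise is needed. The sub-Gaussian hypothesis is a bound on $\EE|e^{sP(z)}|$, where $P$ is the noise written as an algebraic polynomial. Since $e^{sP}$ is entire, Cauchy's formula bounds its maximum on the unit circle by a multiple of its mean modulus on a slightly larger circle, and expectation commutes with that mean. The remaining uses of the Bernstein inequality and the Euler--Maclaurin formula are each replaced by one line, because the coefficients of the kernel form a probability vector with entries at most $1/n$.

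The ingredients are classical. Exponential moments are used in this context in \cite{sz,kahane}. Trading a maximum for a contour average is a familiar device, used for instance by Harper \cite{harper} for the Riemann zeta function. We obtain the decay of the kernel by the usual summation by parts. Our last step, which reads off the clusters, is a condensed form of the one in \cite{mkr}.

Section~\ref{sec:model} recalls the reduction to one variable. Section~\ref{sec:background} proves the facts needed about the kernel and the noise, and Section~\ref{sec:main} states and proves the theorem. No result from the references is used in the proofs.

\section{System model}\label{sec:model}
In the imaging model of \cite{mkr}, the $\w_k$ are point scatterers and \eqref{eq:signal} is the Fourier transform of the scene. For $\Delta_1,\Delta_2\in\RR^q$, the samples along a line are
$$
f(\Delta_2+\ell\Delta_1)=\sum_{k=1}^K A_ke^{-i\ell\lambda_k},\qquad A_k=a_ke^{-i\langle\Delta_2,\w_k\rangle},\quad \lambda_k=\langle\Delta_1,\w_k\rangle .
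$$
Each line thus gives a univariate problem. The main theorem of \cite{mkr} concerns this problem.

\section{Theoretical background}\label{sec:background}
Write $\TT=\RR/(2\pi\ZZ)$. For $x\in\TT$, let $|x|\in[0,\pi]$ be the distance from $x$ to $0$. Diameters and distances of sets refer to this metric, and $\|\cdot\|$ is the supremum norm. Fix distinct points $\lambda_1,\dots,\lambda_K\in\TT$, nonzero complex numbers $A_1,\dots,A_K$, and an integer $n\ge1$.

\medskip
\noindent\textbf{Point source separation problem.}
\textit{Recover $K$ and $\lambda_1,\dots,\lambda_K$ from the data}
\begin{equation}\label{eq:data}
\tilde\mu(\ell)=\sum_{k=1}^K A_ke^{-i\ell\lambda_k}+\epsilon_\ell,\qquad |\ell|<n .
\end{equation}

Let $H:\RR\to[0,1]$ be an even $C^\infty$ function that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put
\begin{equation}\label{eq:kernel}
w_\ell=\frac{H(\ell/n)}{\sum_{|j|<n}H(j/n)}\quad(\ell\in\ZZ),\qquad
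\Phi_n(x)=\sum_{|\ell|<n}w_\ell e^{i\ell x}=\sum_{|\ell|<n}w_\ell\cos \ell x .
\end{equation}
The weights are nonnegative with sum $1$, so $|\Phi_n|\le 1$. At least $n$ integers satisfy $|j|\le n/2$, so the denominator in \eqref{eq:kernel} is at least $n$. Hence
\begin{equation}\label{eq:weights}
\sum_\ell w_\ell^2\le\max_\ell w_\ell\le 1/n .
\end{equation}
Since $\Phi_n$ is an average of cosines,
\begin{equation}\label{eq:peak}
\Phi_n(x)\ge\cos(1/4)>7/8\qquad\text{if } |x|\le 1/(4n).
\end{equation}

The statement of the theorem involves an exponent $S\ge2$ and a constant $L=L(H,S)$ such that
\begin{equation}\label{eq:loc}
|\Phi_n(x)|\le \frac{L}{\max(1,(n|x|)^S)},\qquad x\in\TT .
\end{equation}
To see that $L$ exists, let $r=\lceil S\rceil$ and $(\nabla w)_\ell=w_\ell-w_{\ell-1}$. Then
$$
(1-e^{ix})^r\Phi_n(x)=\sum_{\ell\in\ZZ}(\nabla^rw)_\ell\, e^{i\ell x}.
$$
The sum has at most $2n-1+r\le(r+1)n$ nonzero terms, each of modulus at most $n^{-r-1}\|H^{(r)}\|$ by the mean value theorem. As $|1-e^{ix}|\ge2|x|/\pi$, we get $(n|x|)^r|\Phi_n(x)|\le(r+1)(\pi/2)^r\|H^{(r)}\|$. This gives \eqref{eq:loc} when $n|x|\ge1$, and $|\Phi_n|\le1$ gives it otherwise.

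\medskip
\noindent\textbf{Constant convention.}
\textit{From now on, $S\ge 2$ is fixed and $L$ is any constant for which \eqref{eq:loc} holds. All other constants are explicit.}

\subsection{Probabilistic background}\label{sec:prob}
Let $V>0$. A real random variable $X$ of mean zero belongs to the sub-Gaussian class $\mathcal G(V)$ if $\EE e^{tX}\le e^{t^2V^2/2}$ for all $t\in\RR$. A complex variable belongs to $\mathcal G(V)$ if its real and imaginary parts do; the two parts may be dependent. As in \cite[Section~3.1]{mkr}, the $\epsilon_\ell$ are independent members of $\mathcal G(V)$. They need not have the same distribution.

If $\epsilon=X+iY\in\mathcal G(V)$ and $b=\alpha+i\beta$, the Cauchy--Schwarz inequality gives
$$
\EE|e^{b\epsilon}|=\EE e^{\alpha X-\beta Y}\le\left(\EE e^{2\alpha X}\,\EE e^{-2\beta Y}\right)^{1/2}\le e^{V^2|b|^2}.
$$
By independence, for all complex numbers $b_\ell$,
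\begin{equation}\label{eq:mgf}
\EE\Big|\exp\Big(\sum_{|\ell|<n}b_\ell\epsilon_\ell\Big)\Big|\le\exp\Big(V^2\sum_{|\ell|<n}|b_\ell|^2\Big).
\end{equation}

\section{Main result}\label{sec:main}
We give the statement first, then an example, and then the proof.

\subsection{Main Theorem}
Set
\begin{equation}\label{eq:params}
M=\sum_{k=1}^K|A_k|,\qquad \m=\min_k|A_k|,\qquad \eta=\min_{j\ne k}|\lambda_j-\lambda_k|,
\end{equation}
with $\eta=\infty$ if $K=1$. The filtered data and the filtered noise are
\begin{equation}\label{eq:sigma}
\sigma_n(x)=\sum_{|\ell|<n}w_\ell\tilde\mu(\ell)e^{i\ell x},\qquad E_n(x)=\sum_{|\ell|<n}w_\ell\epsilon_\ell e^{i\ell x}.
\end{equation}
By \eqref{eq:data} and \eqref{eq:kernel},
\begin{equation}\label{eq:split}
\sigma_n(x)=\sum_{k=1}^KA_k\Phi_n(x-\lambda_k)+E_n(x).
\end{equation}

\begin{theorem}[{\cite[Theorem~4.1]{mkr}}, with explicit constants]\label{theo:main}
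Define
\begin{equation}\label{eq:level}
\GG=\{x\in\TT:|\sigma_n(x)|\ge\m/2\},\qquad C=\max\left(1,(16ML/\m)^{1/S}\right).
\end{equation}
Suppose that $0<\delta<1$,
\begin{equation}\label{eq:hyp}
n\ge\frac{4C}{\eta}\qquad\text{and}\qquad V\sqrt{\frac{\log(20n/\delta)}{n}}\le\frac{\m}{16}.
\end{equation}
Then, on an event of probability greater than $1-\delta$, there are nonempty compact sets $\GG_1,\dots,\GG_K$ with all of the following properties.
\begin{itemize}
\item \textbf{(Disjoint union)} The sets $\GG_1,\dots,\GG_K$ partition $\GG$.
\item \textbf{(Diameter)} $\mathsf{diam}(\GG_k)\le2C/n$ for every $k$.
\item \textbf{(Separation)} $\mathsf{dist}(\GG_j,\GG_k)\ge\eta/2$ whenever $j\ne k$.
\item \textbf{(Interval inclusion)} $\GG_k$ contains $I_k=\{x\in\TT:|x-\lambda_k|\le1/(4n)\}$ for every $k$.
\end{itemize}
On the same event, every maximizer $\hat\lambda_k$ of $|\sigma_n|$ over $\GG_k$ satisfies
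\begin{equation}\label{eq:error}
|\hat\lambda_k-\lambda_k|\le C/n .
\end{equation}
\end{theorem}

\begin{rem}
{\rm The hypothesis in \cite{mkr} is that $n\ge\max(4C/\eta,C_1)$ and $C_2V\sqrt{\log(C_3n/\delta)/n}\le\m/16$, for certain constants $C_1,C_2,C_3$ depending on $H$. Condition \eqref{eq:hyp} is this hypothesis with $C_1=C_2=1$ and $C_3=20$, for every filter. The threshold, the constant $C$ and the four properties are unchanged. The bound \eqref{eq:error} is stated there with $2C/n$.\qed}
\end{rem}

\subsection{Illustration}
The univariate test signal of \cite{mkr} has amplitudes $5,30,20$ at the frequencies $-1,2,2.005$, so $\m=5$ and $\eta=0.005$. The first condition in \eqref{eq:hyp} reads $n\ge800C$. The second can now be checked without knowing the filter. For instance, it holds for $n=65536$ and $\delta=0.01$ whenever $V\le18$.

\subsection{Proof of Theorem~\ref{theo:main}}

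\begin{lemma}\label{lemma:noise}
For every $n\ge1$ and $t>0$,
\begin{equation}\label{eq:tail}
\mathsf{Prob}(\|E_n\|\ge t)\le20n\exp\left(-\frac{nt^2}{24V^2}\right).
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $P(z)=\sum_{|\ell|<n}w_\ell\epsilon_\ell z^{n+\ell}$ satisfies $|P(e^{ix})|=|E_n(x)|$. Let $R=1+1/(4n)$, so that $R/(R-1)\le5n$ and $R^{4n}<3$. For $s\in\CC$, Cauchy's formula gives
$$
\max_{|z|=1}|e^{sP(z)}|
=\max_{|z|=1}\left|\frac1{2\pi i}\oint_{|\zeta|=R}\frac{e^{sP(\zeta)}}{\zeta-z}\,d\zeta\right|
\le\frac{5n}{2\pi}\int_0^{2\pi}|e^{sP(Re^{i\theta})}|\,d\theta .
$$
By \eqref{eq:mgf} and \eqref{eq:weights}, the last integrand has expectation at most $\exp(V^2|s|^2R^{4n}/n)$ for every $\theta$. Therefore
\begin{equation}\label{eq:maxmgf}
\EE\max_{|z|=1}|e^{sP(z)}|\le5n\exp(3V^2|s|^2/n).
\end{equation}
Let $a>0$. For any $u\in\CC$, one of the four numbers $s=a(\pm1\pm i)$ satisfies $\Re(su)=a(|\Re u|+|\Im u|)\ge a|u|$. Adding \eqref{eq:maxmgf} over these four numbers, we obtain
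$$
\EE e^{a\|E_n\|}\le20n\exp(6V^2a^2/n).
$$
By Markov's inequality, $\mathsf{Prob}(\|E_n\|\ge t)\le 20n\exp(6V^2a^2/n-at)$. Take $a=nt/(12V^2)$.
\end{proof}

\noindent\textsc{Proof of Theorem~\ref{theo:main}.}
For $t=5\m/16$, condition \eqref{eq:hyp} gives $nt^2/V^2\ge25\log(20n/\delta)$, so the right side of \eqref{eq:tail} is less than $\delta$. We may therefore work on the event $\|E_n\|\le5\m/16$.

Let $B_k=\{x\in\TT:|x-\lambda_k|\le C/n\}$ and $\GG_k=\GG\cap B_k$. The arcs $B_k$ have diameter at most $2C/n$ and mutual distances at least $\eta-2C/n\ge\eta/2$. Their compact subsets $\GG_k$ are thus disjoint and have the diameter and separation properties, and every point of $\GG_k$ satisfies \eqref{eq:error}. It remains to show that $\GG\subseteq\bigcup_kB_k$ and $I_k\subseteq\GG_k$.

For $x\notin B_k$, \eqref{eq:loc} gives $|\Phi_n(x-\lambda_k)|\le LC^{-S}\le\m/(16M)$. So \eqref{eq:split} yields
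\begin{equation}\label{eq:key}
\Big|\sigma_n(x)-\sum_{k:\,x\in B_k}A_k\Phi_n(x-\lambda_k)\Big|\le\frac{\m}{16}+\frac{5\m}{16}=\frac{3\m}{8},\qquad x\in\TT .
\end{equation}
If $x$ lies in no $B_k$, the sum is empty, so $|\sigma_n(x)|<\m/2$ and $x\notin\GG$. If $x\in I_k$, then $x\in B_k$ because $C\ge1$, and the sum consists of the $k$-th term alone. Then \eqref{eq:peak} gives $|\sigma_n(x)|\ge7\m/8-3\m/8=\m/2$, so $x\in\GG_k$.\qed

\section{Conclusions}
The recovery theorem of \cite{mkr} follows from three elementary facts about the kernel and one application of Cauchy's formula. The resulting condition on the noise level is explicit and does not depend on the filter. The noise enters only through \eqref{eq:mgf}, so the proof applies unchanged to dependent noise satisfying that inequality. An example is centered, jointly Gaussian noise whose real and imaginary parts have a joint covariance matrix of operator norm at most $2V^2$.

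\end{document}
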